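# DICOD Revisited: A Short Convergence Proof for Convolutional Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem for DICOD, the distributed coordinate descent algorithm of Moreau, Oudre and Vayatis. The proof uses one property of soft-thresholding and the fact that a sparse code has finitely many possible sign patterns. It invokes no result from optimization theory. It shows that the iterates themselves converge, even when the problem has several solutions, and that they do so at a linear rate. We also obtain the speedup bound for the algorithm from linearity of expectation.

## 1. Coordinate Descent for Long Signals

Convolutional sparse coding describes a long signal by a few occurrences of short patterns. The description is computed by solving a LASSO problem in which distant coordinates do not interact. This makes coordinate descent efficient (Kavukcuoglu et al., 2010) and easy to distribute. The DICOD algorithm of Moreau et al. (2018) assigns one time segment to each core and lets the cores make greedy updates without locks. The main theorem of that paper, its Theorem 1, states that the algorithm converges to an optimal code although neighboring updates can interfere.

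Several techniques are available for such statements. Compactness shows that the cluster points of greedy coordinate descent are optimal (Wu and Lange, 2008; Tseng and Yun, 2009). Convergence of the whole sequence is harder, because the cost need not be strictly convex. For cyclic updates, it was obtained through long arguments based on the bound of Hoffman (1952) for linear inequalities (Luo and Tseng, 1992; Khare and Rajaratnam, 2014). Another route goes through error bounds for the distance to the solution set (Luo and Tseng, 1993; Tseng and Yun, 2009).

The only proof for DICOD that we know of is the original one. It combines two expansions of the cost, a strong convexity lemma, a bound on interferences, a theorem of Li and Osher (2009) on coordinatewise minima, and a Cauchy argument. This last argument is incomplete. It bounds the squared distance between two iterates by the cost decrease, whereas the preceding estimates only bound the sum of the squared steps. A bounded sequence with square-summable steps need not converge.

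In the present paper, we replace this chain by one descent inequality and four short steps. The first two steps already prove the theorem when the solution is unique. The other two remove uniqueness and give a linear rate, with neither Hoffman's bound nor any estimate of the distance to the solution set.

Section 2 recalls the algorithm and discusses related proofs. Section 3 states the results, and Section 4 shows that their hypotheses allow several solutions. The complete proofs are in Appendices A to C.

## 2. Distributed Convolutional Coordinate Descent (DICOD)

**Notations.** Let $X$ be a signal of length $T$ with values in $\mathbb R^P$, let $\mathbf D_1,\dots,\mathbf D_K$ be nonzero patterns of length $W$, and let $L=T-W+1$. A coordinate is a pair $i=(k,t)$ with $1\le k\le K$ and $0\le t<L$. We denote by $d_i$ the pattern $\mathbf D_k$ shifted to time $t$ and padded with zeros. For a code $Z=(Z_i)\in\mathbb R^{KL}$, the sum of the $K$ convolutions is then $DZ=\sum_i Z_id_i$. Norms without a subscript are Euclidean. Constants hidden in $O(\cdot)$ do not depend on the iteration number.

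Subsection 2.1 describes a single update, Subsection 2.2 the distributed iterations, and Subsection 2.3 the origin of the ideas we use.

### 2.1. Coordinate Updates for Convolutional Sparse Coding

**Convolutional Sparse Coding.** For $\lambda>0$, the problem is to minimize
$$
E(Z)=\tfrac12\|X-DZ\|^2+\lambda\|Z\|_1 . \tag{1}
$$

**Coordinate Updates.** Let $\mathrm{Sh}(u,\lambda)=\mathrm{sign}(u)\max(|u|-\lambda,0)$. Updating coordinate $i$ replaces $Z_i$ by
$$
Z_i'=\frac{\mathrm{Sh}(\beta_i,\lambda)}{\|d_i\|^2},\qquad\text{where }\ \beta_i=\langle d_i,X-DZ\rangle+\|d_i\|^2Z_i . \tag{2}
$$
We set $\Delta(Z)=Z'-Z$. This map is Lipschitz, since $\mathrm{Sh}(\cdot,\lambda)$ is Lipschitz and $\beta$ is affine in $Z$.

Let $U_i(Z)=\beta_i-\mathrm{Sh}(\beta_i,\lambda)$, which is $\beta_i$ clipped to $[-\lambda,\lambda]$. Directly from (2),
$$
U_i=\langle d_i,X-DZ\rangle-\|d_i\|^2\Delta_i,\qquad |U_i|\le\lambda,\qquad U_iZ_i'=\lambda|Z_i'| . \tag{3}
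$$

### 2.2. Distributed Iterations

**DICOD.** The time axis is cut into $M$ consecutive segments of length $L/M$. Core $m$ owns the set $\mathcal C_m$ of coordinates whose time lies in the $m$-th segment. At iteration $q$, some cores are *active*. Each active core chooses a coordinate $i$ that maximizes $|\Delta_i(Z^q)|$ over $\mathcal C_m$, with arbitrary tie-breaking, and sets $Z_i^{q+1}=(Z^q)_i'$. The other coordinates keep their values.

A core is *locally optimal* at iteration $q$ if $\Delta(Z^q)$ vanishes on $\mathcal C_m$. As in the original analysis, the stopping tolerance is zero. A run that stops because all cores are locally optimal is continued as a constant sequence.

**Interferences.** Two simultaneous updates $i\ne j$ *interfere* if $\langle d_i,d_j\rangle\ne0$. They come from different cores, so their times differ. The strength of an interference is therefore at most
$$
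\rho=\max\left\{\frac{|\langle d_i,d_j\rangle|}{\|d_i\|\,\|d_j\|}\ :\ i,j\text{ have different times}\right\},
$$
with $\rho=0$ if there is no such pair. The inner products $\langle d_i,d_j\rangle$ are the cross-correlations $\mathcal S_{k_0,k_1}[t_0-t_1]$ of Moreau et al. (2018).

### 2.3. Discussion

Several of our ingredients are classical.

- Combining a descent inequality with a bound on the optimality gap to obtain geometric decay is the scheme of Luo and Tseng (1993).
- Splitting the gap into a quadratic part and an $\ell_1$ part, as in (6) below, is used by Bredies and Lorenz (2008).
- That the iterates eventually have admissible signs is known for cyclic updates (Khare and Rajaratnam, 2014, Lemma 3.6).
- Working in the span of the active atoms is in the spirit of the analyses of Hildreth's and Dykstra's algorithms by Iusem and De Pierro (1990) and Deutsch and Hundal (1994). Tibshirani (2017) transferred these to cyclic coordinate descent for the LASSO.

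The simplification comes from taking signs and spans at the point $Z'$, in which *all* the candidate updates are applied at once. The algorithm need not visit this point. However, (3) holds there for every coordinate simultaneously, so a single passage to the limit controls both parts of the gap. The order of the updates and the interferences play no role in that step.

Two later works on greedy updates modify the algorithm instead. Karimireddy et al. (2018) forbid an update to cross zero, and obtain linear rates for the cost under strong convexity or a proximal Polyak–Łojasiewicz inequality. Moreau and Gramfort (2019) prevent interferences with soft locks.

## 3. Properties of DICOD

**Convergence of DICOD.** One inequality covers isolated and interfering updates together.

**Proposition 1.** *Let $I$ be a set of coordinates with distinct times, each of which interferes with at most one other element of $I$. Let $Z^+$ be equal to $Z'$ on $I$ and to $Z$ elsewhere. Then*
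$$
E(Z)-E(Z^+)\ \ge\ \frac{1-\rho}{2}\sum_{i\in I}\|d_i\|^2\Delta_i(Z)^2 .
$$

The proof, in Appendix A, expands one square and applies (3).

**Theorem 2.** *Assume the following.*

- **H1.** *$\rho<1$.*
- **H2.** *There is an integer $A\ge1$ such that, for all $q$ and $m$, core $m$ is active or locally optimal at some iteration $p$ with $q\le p\le q+A$.*
- **H3.** *The updates of iteration $q$ are computed from $Z^q$, and each of them interferes with at most one other.*

*Then, from any starting point, the iterates of DICOD converge to a minimizer $Z^*$ of (1). Moreover, $\|Z^q-Z^*\|=O(\gamma^q)$ for some $\gamma\in(0,1)$.*

This is Theorem 1 of Moreau et al. (2018), with a rate added. Hypothesis H1 says that atoms placed at different times are never collinear, and H2 says that no core is neglected for long.

The original paper words H3 in terms of hardware: a message takes less time than an update. We have written the mathematical meaning that paper gives it. Its proof takes every step to be either one update or one interfering pair computed from the current code. Our formulation allows both kinds of step, as well as parallel batches of them.

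**Proof sketch for Theorem 2.** Appendix B contains the complete proof. By Proposition 1 and H2, the cost decrease over $A+1$ iterations dominates $\|\Delta(Z^q)\|^2$. Any cluster point $Z^*$ therefore satisfies $\Delta(Z^*)=0$, and expanding $E$ around it shows that it is optimal. After some time, $(Z^q)'$ only takes sign patterns that recur infinitely often. The linear relations attached to such a pattern pass to the limit and give $E(Z^q)-E(Z^*)=O(\|\Delta(Z^q)\|^2)$. Hence a fixed fraction of the gap disappears every $A+1$ iterations, and the steps are summable.

**Speedup of DICOD.** Moreau et al. (2018) measure the speedup by the following count. In one round, each core updates a coordinate whose time is uniform in its segment, independently of the other cores. A round is $M$ times cheaper than a sequential greedy iteration, and the $N$ interfering pairs are counted as lost. The speedup is thus $S_{cd}(M)=M(M-2N)$.

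**Theorem 3.** *In this model, if $\alpha=W/T$ satisfies $\alpha M<1/4$, then*
$$
\mathbb E[S_{cd}(M)]\ \ge\ M^2\bigl(1-2\alpha^2M(M-1)\bigr)\ \ge\ M^2\Bigl(1-2\alpha^2M^2\,(1+2\alpha^2M^2)^{\frac M2-1}\Bigr).
$$

The last expression is the original bound. The proof, in Appendix C, adds up the interference probabilities of the $M-1$ borders, so the distribution of $N$ is not needed.

## 4. An Example with Several Solutions

The hypotheses of Theorem 2 do not imply uniqueness. Take $P=1$, $W=2$, $T=3$, and
$$
\mathbf D_1=(1,0),\qquad \mathbf D_2=(\tfrac12,\tfrac12),\qquad X=(1+\lambda,\,1+\lambda,\,0).
$$
No two of the four shifted atoms are collinear, so H1 holds. For $\theta\in[0,1]$, consider the code
$$
Z_{(1,0)}=Z_{(1,1)}=1-\theta,\qquad Z_{(2,0)}=2\theta,\qquad Z_{(2,1)}=0 .
$$
Its residual is $(\lambda,\lambda,0)$, whose inner products with the four atoms are $\lambda,\lambda,\lambda,\lambda/2$. By (2), $\Delta(Z)=0$, and identity (6) below shows that every such code is a minimizer. Optimality of the cluster points is therefore not enough to prove the theorem.

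## 5. Conclusion

The convergence of DICOD follows from the relations (3) and the finiteness of the set of sign patterns. The argument is self-contained, allows several solutions and yields a linear rate. It does not estimate the iteration at which this rate sets in. Like the original analysis, it is limited to pairwise interferences. Longer delays and higher order interferences would require a replacement for Proposition 1.

# Supplementary Materials

## A. Computation of the cost decrease (Proposition 1)

*Proof.* Let $a_i=\Delta_i(Z)\,d_i$ and $a=\sum_{i\in I}a_i$. The quadratic term of $E$ decreases by $\langle a,X-DZ\rangle-\frac12\|a\|^2$. By (3), the penalty on each $i\in I$ decreases by
$$
\lambda|Z_i|-\lambda|Z_i'|\ \ge\ U_i\,(Z_i-Z_i')\ =\ \|a_i\|^2-\langle a_i,X-DZ\rangle .
$$
Adding these contributions gives
$$
E(Z)-E(Z^+)\ \ge\ \sum_{i\in I}\|a_i\|^2-\tfrac12\|a\|^2 .
$$
The cross terms in $\|a\|^2$ come only from the interfering pairs. These pairs are disjoint, and each satisfies $2\langle a_i,a_j\rangle\le\rho\,(\|a_i\|^2+\|a_j\|^2)$. Hence $\|a\|^2\le(1+\rho)\sum_{i\in I}\|a_i\|^2$, and the result follows. ∎

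## B. Proof of convergence for DICOD (Theorem 2)

*Proof.* Write $E_q=E(Z^q)$, $Y^q=(Z^q)'$, $U^q=U(Z^q)$ and $\delta_q=\|Y^q-Z^q\|$. By H1, H3 and Proposition 1, there is $c>0$ such that
$$
c\,\|Z^{q+1}-Z^q\|^2\le E_q-E_{q+1}. \tag{4}
$$

**Step 1: the cost decrease controls $\delta_q$.** Let $i\in\mathcal C_m$, and take $p$ as in H2. Whether core $m$ makes a greedy update at iteration $p$ or is locally optimal there, we have $|\Delta_i(Z^p)|\le\|Z^{p+1}-Z^p\|$. Since $\Delta$ is Lipschitz,
$$
|\Delta_i(Z^q)|\le\|Z^{p+1}-Z^p\|+O(\|Z^p-Z^q\|)=O\Bigl(\sum_{l=q}^{q+A}\|Z^{l+1}-Z^l\|\Bigr).
$$
Together with (4), this gives
$$
\delta_q^2=O(E_q-E_{q+A+1}). \tag{5}
$$
The sequence $(E_q)$ is nonincreasing and nonnegative, so $\delta_q\to0$.

**Step 2: cluster points are optimal.** The iterates are bounded because $\lambda\|Z^q\|_1\le E_0$. Let $Z^*$ be any cluster point, and let $U^*=U(Z^*)$. By continuity, $E_q\to E(Z^*)$ and $\Delta(Z^*)=0$. At $Z^*$, the relations (3) thus read $U_i^*=\langle d_i,X-DZ^*\rangle$, $|U_i^*|\le\lambda$ and $U_i^*Z_i^*=\lambda|Z_i^*|$. Expanding the square in (1) gives, for every $Z$,
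$$
E(Z)-E(Z^*)=\tfrac12\|D(Z-Z^*)\|^2+\sum_i\varphi_i(Z_i),\qquad \varphi_i(z)=\lambda|z|-U_i^*z\ \ge 0. \tag{6}
$$
So $Z^*$ is a minimizer. If the minimizer is unique, this already proves that the iterates converge to it.

**Step 3: the gap is $O(\delta_q^2)$.** Let $v^q=D(Y^q-Z^*)$. By (6) and $\delta_q\to0$, we have $v^q\to0$. By (3),
$$
U_i^*-U_i^q=\langle d_i,v^q\rangle+O(\delta_q), \tag{7}
$$
so $U^q\to U^*$.

There are finitely many sign vectors. Hence there is $q_0$ such that, for each $q\ge q_0$, infinitely many $p$ satisfy $\mathrm{sign}(Y^p)=\mathrm{sign}(Y^q)$. Fix $q\ge q_0$, let $S$ be the support of $Y^q$, and let $V_S=\mathrm{span}\{d_i:i\in S\}$. For each of these $p$, we have $DY^p\in V_S$, and (3) gives $U_i^p=\lambda\,\mathrm{sign}(Y_i^q)$ for $i\in S$. Letting $p\to\infty$, and using that $V_S$ is closed, we get
$$
DZ^*\in V_S,\qquad U_i^*=U_i^q=\lambda\,\mathrm{sign}(Y_i^q)\quad\text{for }i\in S. \tag{8}
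$$
This controls both terms of (6) at $Z=Z^q$.

- *The quadratic term.* By (7) and (8), $v^q\in V_S$ and $\langle d_i,v^q\rangle=O(\delta_q)$ for all $i\in S$. The map $v\mapsto\sum_{i\in S}|\langle d_i,v\rangle|$ is a norm on $V_S$, so it is equivalent to the Euclidean norm there. As there are finitely many sets $S$, we obtain $\|v^q\|=O(\delta_q)$. Hence $\|D(Z^q-Z^*)\|=O(\delta_q)$.

- *The $\ell_1$ term.* By (8), $\varphi_i(Y_i^q)=0$ for all $i$ and all $q\ge q_0$. If coordinate $i$ is updated at some iteration $\ge q_0$, then from there on it always holds a value $Y_i^p$ with $p\ge q_0$. Otherwise it is constant from $q_0$ on, and this constant is $\lim_pY_i^p$ because $\delta_p\to0$. In both cases, $\varphi_i(Z_i^q)=0$ for large $q$.

Therefore the gap $g_q=E_q-E(Z^*)$ satisfies $g_q=O(\delta_q^2)$ for large $q$.

**Step 4: conclusion.** By Step 3 and (5), there is $C>1$ such that $g_q\le C\,(g_q-g_{q+A+1})$ for large $q$. Equivalently,
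$$
g_{q+A+1}\le(1-1/C)\,g_q .
$$
Since $(g_q)$ is nonincreasing, $g_q=O(\gamma^{2q})$ for some $\gamma\in(0,1)$. By (4), $\|Z^{q+1}-Z^q\|=O(\gamma^q)$. The steps are thus summable, so $(Z^q)$ converges. Its limit is the cluster point $Z^*$, and $\|Z^q-Z^*\|=O(\gamma^q)$. ∎

## C. Proof of DICOD speedup (Theorem 3)

*Proof.* From $W<T/(4M)$ we get $L>3T/4$ and $L/M>3W$. Hence only neighboring cores can interfere. At a given border, exactly $W(W-1)/2$ pairs of times lie on opposite sides at distance less than $W$. The probability of an interference at this border is therefore at most
$$
\frac{W^2/2}{(L/M)^2}\le\frac89\,\alpha^2M^2\le\alpha^2M^2 .
$$
Summing over the borders gives $\mathbb E[N]\le(M-1)\alpha^2M^2$, which is the first inequality. The second follows from $M-1\le M(1+2\alpha^2M^2)^{M/2-1}$. This is trivial for $M=1$, and holds for $M\ge2$ because the exponent is then nonnegative. ∎
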